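# Penetration Limits for Networks of Connected Automated Vehicles with Relative Speed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linearized single-lane traffic of identical human drivers and connected automated vehicles (CAVs). The CAVs share a fixed adaptive cruise controller and respond to each other's relative speeds over an arbitrary network. For evenly spaced CAVs, no network is plant and head-to-tail string stable unless one unconnected automated vehicle stabilizes the corresponding ring road. The converse holds under an explicit damping condition. For any placement, if the drivers amplify long waves, the number that can be stabilized is at most a constant times the sum of the number of CAVs and the absolute communication gains. For the parameters of Guo, Orosz and Molnar, the smallest penetration with even spacing is exactly 20%. With uneven spacing and unlimited communication range, nonnegative gains totaling at most 1.6 s⁻¹ per CAV can approach 2.5%, but not zero. With free placement and unbounded gains of both signs, the infimum is zero.

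## I. Introduction

Human drivers often amplify speed fluctuations, and automated vehicles can damp them. How many automated vehicles this takes has been studied mainly for unconnected vehicles on a ring road [2], [3]. Recent work optimizes this number over bounded gains, including with heterogeneous drivers [4], [5].

Connectivity enlarges the design space. A connected automated vehicle (CAV) may respond to distant vehicles ahead [6] or behind [7], [8]. For the single-vehicle designs of [7], string stability is lost when the chain of human-driven vehicles (HVs) becomes too long.

Guo, Orosz and Molnar [1] let two CAVs respond to each other across unconnected HVs. Their stability charts show that such a pair can enclose eight HVs, which is a penetration of 20%. They also observe attenuation of one simulated maneuver at 10%. Safety filters for the pair were later developed in [9]. The paper [1] ends by extending its control law to general CAV networks, and leaves the benefit of this extension open. We address that question.

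### A. Concept, Contributions and Scope

We fix the onboard controller and the range policy, so stability cannot be bought with longer headways. The size, topology and gains of the network are free. Our contributions are the following.

- **Even spacing.** Stability of a ring road with one automated vehicle is necessary for any network to succeed. It is also sufficient under a damping condition (Theorem 1). For the parameters of [1], the threshold is exactly 20%.
- **Uneven spacing.** With a platoon at the front and one link per remaining CAV, every vehicle attenuates. For the same parameters, the penetration approaches 2.5% (Theorem 2 and Corollary 1).
- **A bound for all networks.** If the HVs amplify long waves, bounded gains force a positive penetration for every placement, topology and range (Theorem 3).
- **Necessity of the gain bound.** For the parameters of [1], large gains of both signs make the penetration arbitrarily small (Theorem 4).

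The theorems concern the linearized dynamics with identical drivers and give no collision guarantee. The constructions need a communication range that grows with the network.

Several ingredients come from elsewhere. Diffusive coupling is well known to vanish on synchronized motion [10]. Logarithmic integrals were applied to string stability in [11], [12], and feedback from a common reference vehicle appears in [11], [13]. Lemma 2 is in the spirit of the determinantal representations in [14].

Section II gives the model. Section III contains the stability analysis. Section IV treats the parameters of [1], and Section V concludes.

## II. Control of Networks of Connected Automated Vehicles

### A. Vehicle Dynamics and Control Law

A packet follows a lead vehicle with index $0$. Its CAVs are numbered $1,\dots,k$ from front to back, and CAV $k$ is its last vehicle. There are $n_i\ge0$ HVs between vehicles $i-1$ and $i$. The penetration is
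$$p=\frac{k}{k+N},\qquad N=\sum_i n_i .$$
The CAVs are *evenly spaced* if $n_1=\dots=n_k=n$.

CAV $i$ has headway $h_i$ and speed $v_i$, and its immediate predecessor has speed $v_i^+$. After a delay $\sigma$, it realizes the acceleration
$$u_i=\alpha\big(V(h_i)-v_i\big)+\beta\big(W(v_i^+)-v_i\big)+\sum_{j\ne i}\beta_{ij}\big(W(v_j)-v_i\big).\tag{1}$$
The sum runs over the CAVs, $V$ is the range policy, and $W(v)=\min\{v,v_{\max}\}$. This is the network law of [1] with common onboard parameters. The real gains $\beta_{ij}$ define the *network*, and we put $b_i=\sum_{j\ne i}\beta_{ij}$. A network is *forward* if $\beta_{ij}=0$ for $j>i$.

The HVs follow the optimal velocity model of [1], with gains $\alpha_{\rm h},\beta_{\rm h}$ and delay $\tau$. The range policy gradients at equilibrium are $\kappa$ and $\kappa_{\rm h}$. All these vehicle parameters are positive.

**Table I. Parameters of the case study in [1], in SI units**

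| Vehicle | Headway gain | Speed gain | Gradient | Delay |
|---|---|---|---|---|
| CAV | $\alpha=0.4$ | $\beta=0.5$ | $\kappa=0.6$ | $\sigma=0.6$ |
| HV | $\alpha_{\rm h}=0.1$ | $\beta_{\rm h}=0.6$ | $\kappa_{\rm h}=0.7$ | $\tau=0.8$ |

### B. Linearized Dynamics

Let $\xi=\alpha\kappa$, $\eta=\alpha+\beta$, and
$$D(s)=s^2e^{s\sigma}+\eta s+\xi,\qquad E(s)=\beta s+\xi,\qquad F=E/D .$$
Define $D_{\rm h}$, $E_{\rm h}$ and $T=E_{\rm h}/D_{\rm h}$ in the same way for the HVs. Throughout, we assume that $D$ and $D_{\rm h}$ have no zeros in $\mathbb C_+=\{\operatorname{Re}s\ge0\}$.

The Laplace transforms of the CAV speed perturbations, $\mathbf V=(V_1,\dots,V_k)^{\mathsf T}$, satisfy
$$\mathbf M\mathbf V=ET^{n_1}V_0\,\mathbf e_1,\qquad \mathbf M=D\mathbf I+s\mathbf L-E\mathbf S .\tag{2}$$
Here $L_{ii}=b_i$ and $L_{ij}=-\beta_{ij}$. The only nonzero entries of $\mathbf S$ are $S_{i,i-1}=T^{n_i}$. The head-to-tail transfer function is $G=V_k/V_0$.

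The packet is *plant stable* if $\det\mathbf M\ne0$ on $\mathbb C_+$. In that case $G$ is analytic and bounded there. We call the packet *stable* if it is plant stable and $|G({\rm j}\omega)|<1$ for all $\omega>0$.

A function $f$ is *attenuating* if $|f({\rm j}\omega)|\le1-c\min\{\omega^2,1\}$ for some $c>0$. Below, $c$ and $C$ denote positive constants whose values may change between occurrences.

## III. Stability Analysis

### A. Evenly Spaced Vehicles

A ring road with $n$ HVs and one unconnected automated vehicle has the characteristic equation
$$D(s)=E(s)T(s)^n.\tag{3}$$
The root $s=0$ is simple, since $(D-ET^n)'(0)=\alpha+n\xi/\kappa_{\rm h}>0$. We call the *ring stable* if (3) has no other root in $\mathbb C_+$.

A gain $b>0$ is *admissible for $n$* if $D+bs$ has no zeros in $\mathbb C_+$ and
$$z=\frac{ET^n}{D+bs}$$
is attenuating. This says that one CAV could compensate for $n$ HVs if it were damped toward a constant speed with gain $b$.

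**Theorem 1.** *Let the CAVs be evenly spaced, with $n$ HVs ahead of each.*

*(a) If (3) has a root $s_0\in\mathbb C_+\setminus\{0\}$, then no network makes the packet stable. Moreover, let $R\ge1$ and suppose that $\beta_{ij}=0$ for $j<i-R$. Then plant stability implies*
$$\sup_\omega|G({\rm j}\omega)|\ge\exp\big(\sigma k\operatorname{Re}s_0/R\big).\tag{4}$$

*(b) Suppose that the ring is stable and $b$ is admissible for $n$. Then for every sufficiently large $k$, some network with $\beta_{ij}\ge0$ and $b_i\le b$ makes the packet stable.*

*Proof of (a).* Assume plant stability. Since $\mathbf L\mathbf 1=0$, the vector $\mathbf V=V_0\mathbf 1$ solves (2) at $s_0$. The solution is unique, so $G(s_0)=1$.

Write $\mathbf M/D=\mathbf I-\mathbf B$. Both $\mathbf B$ and $F$ are $O(e^{-\sigma\operatorname{Re}s})$ on $\mathbb C_+$. Also, $(\mathbf B^l)_{k1}=0$ when $lR<k-1$. The Neumann series, valid for large $\operatorname{Re}s$, therefore shows that $e^{\sigma ks/R}G(s)$ is bounded on $\mathbb C_+$.

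By the Phragmén–Lindelöf principle, its modulus at $s_0$ is at most its supremum on the imaginary axis. This is (4). Every network allows $R=k$, so stability fails if $\operatorname{Re}s_0>0$. If $\operatorname{Re}s_0=0$, it fails because $G(s_0)=1$. ∎

*Proof of (b).* For $0<\varepsilon<1$, set $\beta_{ij}=b\pi_j$, where
$$\pi_1=\varepsilon+\frac{1-\varepsilon}{k},\qquad \pi_j=\frac{1-\varepsilon}{k}\quad(j>1).$$
Every CAV is then damped toward $\bar V=\sum_j\pi_jV_j$. Define
$$\rho=\frac{bs}{D+bs-ET^n},\qquad \chi=\frac{\rho}{1-\rho}=\frac{bs}{D-ET^n}.$$
The maximum principle gives $|z|<1$ on $\mathbb C_+\setminus\{0\}$. Hence $\rho$ is analytic and bounded on $\mathbb C_+$, with $0<\rho(0)<1$. By ring stability, $\chi$ is also analytic and bounded there, and $1-\rho\ne0$.

Equation (2) gives
$$V_i=z^iV_0+(1-z^i)\rho\bar V.\tag{5}$$
Put $Z=z^k$ and $\nu=\chi\sum_i\pi_iz^i$. Averaging (5), and using the determinant formula for a rank-one update, we obtain
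$$G=\frac{Z+\nu}{1+\nu},\qquad \det\mathbf M=(D+bs)^k(1-\rho)(1+\nu).$$
Since $\det\mathbf M(0)=\xi^k$, both stability requirements follow if
$$Q:=|1+\nu|^2-|Z+\nu|^2>0\quad\text{on }\mathbb C_+\setminus\{0\}.$$
Summing the geometric series in $\nu$ yields
$$Q=1-|Z|^2+2\varepsilon\operatorname{Re}\big[\chi z(1-\bar Z)\big]+\frac{2(1-\varepsilon)}{k}|1-Z|^2\operatorname{Re}\frac{\chi z}{1-z}.$$

Near zero, $\log z=z_1s+z_2s^2+O(s^3)$ with $z_1<0<z_2$. Also $\chi(0)>0$, so $\chi z/(1-z)$ has a simple pole at zero with positive residue. Consequently, on a small half-disc $\{s\in\mathbb C_+:0<|s|\le r\}$,
$$1-|z|^2\ge c|s|^2,\quad \operatorname{Re}\chi z\ge2c,\quad |\operatorname{Im}\chi z|\le C|s|,\quad \operatorname{Re}\frac{\chi z}{1-z}\ge-C.$$
These constants do not depend on $\varepsilon$ or $k$. Since $|Z|\le|z|\le1$, we have $2\operatorname{Re}(1-Z)\ge|1-Z|^2$. Thus, for $k\ge2C/(c\varepsilon)$,
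$$Q\ge c|s|^2+c\varepsilon|1-Z|^2-2C\varepsilon|s||1-Z|\ge(c-C^2\varepsilon/c)|s|^2 .$$
This is positive for small $\varepsilon$.

Outside the half-disc, $\sup|z|<1$. There $Z\to0$ uniformly as $k\to\infty$, and $|\nu|\le C(\varepsilon+1/k)$. So $Q>0$ there as well, for small $\varepsilon$ and large $k$. ∎

Part (a) describes a wave that reaches all CAVs in phase, so that no link detects it. The proof is unchanged if each $\beta_{ij}$ is a stable proper filter with a communication delay. If only $n_1$ differs from $n$, then (4) holds with the extra factor $|T(s_0)|^{n_1-n}$ on the right.

The same mechanism is present in the nonlinear model. Any motion of the ring with speeds at most $v_{\max}$ can be copied into each group of $n$ HVs and one CAV, with the lead vehicle copying the CAV. The sum in (1) then vanishes identically.

### B. Breaking the Even Spacing

A platoon of fixed length at the front removes the ring condition.

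**Theorem 2.** *Let $F$ be attenuating and let $b$ be admissible for $n$. There is an integer $k_0$ such that the following packet is stable for every $k>k_0$.*

- *The first $k_0$ CAVs have $n_i=0$ and use no links.*
- *Every later CAV has $n_i=n$ and the single link $\beta_{ik_0}=b$.*

*In this packet, the gain from the lead speed to the speed of every vehicle is below one for all $\omega>0$. As $k\to\infty$, the penetration tends to $1/(n+1)$.*

*Proof.* The matrix $\mathbf M$ is triangular with diagonal entries $D$ and $D+bs$, so the packet is plant stable. The first $k_0$ CAVs have gains $|F|^i<1$. As in (5),
$$V_{k_0+i}=\big[(1-\rho)z^i+\rho\big]F^{k_0}V_0 .$$
Hence every later vehicle, human or automated, has gain at most
$$|F|^{k_0}\big(|\rho|+|1-\rho|\big)\max\{1,|T|\}^n .$$
The boundedness of $\rho$ and the inequality $0<\rho(0)<1$ did not use ring stability. They show that the factor multiplying $|F|^{k_0}$ is at most $1+C\min\{\omega^2,1\}$. Since $F$ is attenuating, a large $k_0$ suffices. ∎

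### C. A Bound for All Networks

A single link can bypass any number of HVs. The next theorem shows that a unit of gain nevertheless pays for only a bounded number of them.

**Theorem 3.** *Suppose that the HVs amplify long waves, that is, $\alpha_{\rm h}+2\beta_{\rm h}<2\kappa_{\rm h}$. There is a constant $C_*$, depending only on the vehicle parameters, such that every stable packet satisfies*
$$N\le C_*K,\qquad K=k+\sum_{i\ne j}|\beta_{ij}|.$$
*In particular, if $\sum_j|\beta_{ij}|\le B$ for all $i$, then $p\ge1/(1+C_*(1+B))$.*

We use Carleman's formula [15, Ch. V] in the following form. Let $f$ be analytic near the half-disc $\{s\in\mathbb C_+:|s|\le r\}$ and real on the real axis, with $f(0)=1$. Put
$$I(f)=\frac1\pi\int_{-r}^r\Big(\frac1{\omega^2}-\frac1{r^2}\Big)\log|f({\rm j}\omega)|\,d\omega,$$
$$A(f)=\frac2{\pi r}\int_{-\pi/2}^{\pi/2}\log|f(re^{{\rm j}\varphi})|\cos\varphi\,d\varphi .$$
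Then $I(f)+A(f)\ge f'(0)$, with equality if $f$ has no zeros in the half-disc. We apply it to the numerator of $G$ on the *left* of the imaginary axis, and to the denominator on the right.

*Proof.* By hypothesis, $\log T=-s/\kappa_{\rm h}-ds^2+O(s^3)$ with $d>0$. Fix $r$ so small that $T$ is analytic and nonzero for $|s|\le r$, and
$$\log|T(s)|\ge d|s|^2/2\qquad(|s|\le r,\ \operatorname{Re}s\le0).\tag{6}$$
In particular, $I(T)>0$.

*Step 1: derivatives at zero.* Delete the first row and last column of $\mathbf M$, and divide the row of CAV $i$ by $-\xi T^{n_i}$. Call the result $\mathbf A$. By Cramer's rule,
$$G\Delta=T^N\Phi,\qquad \Delta=\xi^{-k}\det\mathbf M,\qquad \Phi=(E/\xi)\det\mathbf A .\tag{7}$$
The matrices $\mathbf M(0)/\xi$ and $\mathbf A(0)$ are lower and upper bidiagonal, respectively, with entries $1$ and $-1$. Their inverses are triangular matrices of ones. So $\Delta(0)=\Phi(0)=1$, and Jacobi's formula gives
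$$\xi\Delta'(0)=k\eta+\sum_{j<i}\beta_{ij},\qquad \xi\Phi'(0)=k\beta+\sum_{j<i}\beta_{ij}.$$
Both derivatives are $O(K)$, regardless of the lengths of the links.

*Step 2: the two half-discs.* On the left half-disc, (6) bounds the row of CAV $i$ in $\mathbf A$ by $C(1+\sum_j|\beta_{ij}|)$ in norm. Hadamard's inequality gives $\log|\Phi|\le CK$ there. Carleman's formula for $\Phi(-s)$ then yields $I(\Phi)\ge-CK$.

Plant stability gives $I(\Delta)=\Delta'(0)-A(\Delta)$. String stability and (7) give $NI(T)+I(\Phi)\le I(\Delta)$. Therefore
$$NI(T)\le CK-A(\Delta).\tag{8}$$

*Step 3: the denominator.* Suppose that the theorem fails, and take stable packets with $K/N\to0$. We show that $A(\Delta)=o(N)$, which contradicts (8).

The function $f=\det(\mathbf M/D)$ has no zeros in $\mathbb C_+$. Hadamard's inequality gives $\log|f|\le C(K+N)$ there. Choose $a>0$ such that $|T|\le1$ for $\operatorname{Re}s\ge a$. On this smaller half-plane the bound improves to $\log|f|\le U$, with $U=CK$.

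For each packet, a branch of $\log f$ is $O(e^{-\sigma\operatorname{Re}s})$ as $\operatorname{Re}s\to\infty$. The function
$$g=\frac{\log f}{2U-\log f}$$
has modulus at most one for $\operatorname{Re}s\ge a$, and $e^{\sigma s}g$ is bounded there. By Phragmén–Lindelöf, $|g|\le e^{-\sigma(\operatorname{Re}s-a)}$. Hence $|\log f|\le CK$ for $\operatorname{Re}s\ge a+1$.

For a suitable constant $C_1$, the functions $h=C_1-N^{-1}\log|f|$ are positive and harmonic in the right half-plane. They tend to $C_1$ on an open set. By Harnack compactness and unique continuation, they tend to $C_1$ throughout the open half-plane.

Harnack's inequality also gives $h(re^{{\rm j}\varphi})\cos\varphi\le2h(r)$. Dominated convergence now shows that $A(f)=o(N)$. Finally, $A(\Delta)=A(f)+O(k)=o(N)$. ∎

Suppose that the gains are nonnegative and each CAV is stable while its received signals are held constant. Then $D+b_is$ has no zeros in $\mathbb C_+$, which forces $b_i<\pi/(2\sigma)$ by the criterion in the Appendix. All such networks therefore share one positive lower bound on $p$. This covers every plant stable forward network with nonnegative gains, since there $\det\mathbf M=\prod_i(D+b_is)$.

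## IV. Results

From now on we use the parameters of Table I.

### A. Penetration Thresholds

Let $H=sD(D-E)$. Let $\Theta$ be the even polynomial of degree 26 defined by
$$\Theta(2{\rm j}\sin\theta)=\frac{\sin27\theta}{27\sin\theta}.$$
The following facts are verified in the Appendix.

**Lemma 1.** *For Table I, the functions $D$ and $D_{\rm h}$ have no zeros in $\mathbb C_+$, and the following hold.*

1. *$F$ is attenuating, and $b=1.6$ is admissible for $4\le n\le39$.*
2. *The ring is stable for $n=4$ and is not stable for any $n\ge5$.*
3. *On the imaginary axis, $|\Theta T^{27}|^2\le1/(1+c\omega^2)$. On the line $\operatorname{Re}s=-1/3$, $|\Theta|\ge1$.*
4. *The only zero of $H$ with $\operatorname{Re}s\ge-1/3$ is a double zero at $0$.*

Theorems 1–3 now give the first two answers.

**Corollary 1.** *For Table I, the smallest penetration of a stable, evenly spaced packet is exactly 20%, over all sizes, topologies and real gains. Over all placements and all networks with $\beta_{ij}\ge0$ and $b_i\le1.6$, the infimum is positive and at most 2.5%.*

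The pairs of [1] reach 20% with gaps of zero and eight HVs. Thus no evenly spaced network improves on them. An unevenly spaced network can improve on them by a factor approaching eight, with unchanged headways.

### B. Vanishing Penetration with Gains of Both Signs

**Theorem 4.** *For Table I, there are stable packets with arbitrarily small penetration. They consist of $N$ HVs followed by $k$ adjacent CAVs, and use a forward network with $b_i=0$ for all $i$.*

Such packets are automatically plant stable, because $\det\mathbf M=D^k$. We first describe transfer functions that they can realize. Put $u=D/E$ and $v=s/E$.

**Lemma 2.** *Let $k\ge4$. Let $Y(u,v)$ be a real polynomial of total degree at most $k-1$ such that*
$$Y(u,0)=Y(1,v)=1,\qquad Y(0,v)=\prod_{i=3}^k(1+\lambda_iv),$$
*where the $\lambda_i$ are real, distinct and nonzero. Then some packet of the above form has $G=T^NF^kY(u,v)$.*

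*Proof.* By (2), $V_i=T^NF^iY_iV_0$, where
$$Y_1=1,\qquad Y_i=Y_{i-1}+v\sum_{j<i}\beta_{ij}u^{i-j-1}Y_j .$$
Treat the gains with $2\le j<i$ as free, and let $b_i=0$ determine $\beta_{i1}$. By induction, $\deg Y_i\le i-1$ and $Y_i(u,0)=Y_i(1,v)=1$.

Choosing $\beta_{i,i-1}=\lambda_i$ for $i\ge3$ gives $Y_k(0,v)=Y(0,v)$. For $1\le a\le k-3$, the coefficient of $u^a$ in $Y_k$ is
$$v\sum_{j=2}^{k-a-1}\beta_{j+a+1,j}\prod_{l=3}^{j}(1+\lambda_lv)\prod_{l=j+a+2}^{k}(1+\lambda_lv),$$
plus a multiple of $v$ that involves only free gains with $i-j\le a$.

The $k-a-2$ products in this sum have degree $k-a-3$. They are linearly independent, because at $v=-1/\lambda_{j+1}$ the product with index $j$ is nonzero and all later ones vanish. Proceeding in increasing order of $a$, we can therefore match every monomial of total degree at most $k-2$. The difference $Y-Y_k$ is then homogeneous and vanishes at $u=1$, so it is zero. ∎

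The proof of Theorem 4 starts from a polynomial filter whose degree is far too high for $k$ vehicles. It then uses their actuation delays to imitate that filter.

*Proof of Theorem 4.*

*Step 1: reduction.* Let $P$ be a real polynomial of total degree at most $k-4$ in $s$ and $s^2e^{s\sigma}$. The functions $s,D,E$ span the same space as $1,s,s^2e^{s\sigma}$. Hence $P=E^{k-4}Q(u,v)$ for a polynomial $Q$ of degree at most $k-4$. Lemma 2 applies to
$$Y=1-vu(u-1)Q+(1-u)\Big(\prod_{i=3}^k(1+\lambda_iv)-1\Big).$$
As the $\lambda_i$ tend to zero, the last term contributes $o(1)\min\{\omega^2,1\}$ to $G({\rm j}\omega)$. It therefore suffices to choose $P$ so that
$$G_P=T^NF^k\big(1-HP/E^{k-1}\big)$$
is attenuating.

*Step 2: an ideal filter.* Let $N=27\ell$. For $\operatorname{Re}s>-1/3$, the residue theorem and Lemma 1 give
$$\frac1{H\Theta^\ell}=\frac{w}{\Theta^\ell}+\Pi+g_\ell .$$
Here $w/\Theta^\ell$ is the sum of the principal parts at the zeros of $\Theta$, so $w$ is a real polynomial of degree less than $26\ell$. The term $\Pi$ is the principal part at zero. It equals that of $1/H$, because $\Theta=1+O(s^2)$.

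The remainder $g_\ell$ is the Cauchy integral of $1/(H\Theta^\ell)$ along $\operatorname{Re}s=-1/3$. On that line, $|\Theta|\ge1$ and $1/H$ is integrable. So $g_\ell$ is bounded for $\operatorname{Re}s\ge-1/4$, uniformly in $\ell$. We have
$$1-Hw=\Theta^\ell H(\Pi+g_\ell).\tag{9}$$

Put $P_*=E^{k-1}w$ and $G_*=T^NF^k(1-Hw)$. Near zero, $H\Pi=1+O(s^2)$ and $H=O(s^2)$. For large $\omega$, $H({\rm j}\omega)=O(\omega^5)$. Hence, for large $\ell$,
$$|G_*({\rm j}\omega)|\le(1+c\omega^2)^{-\ell/2}(1+C\omega^2)^3\le\frac1{1+\omega^2}.\tag{10}$$
If $k\le\ell$, then $\deg P_*\le26\ell+k\le N$. Its coefficients are at most $C^N$ in modulus, by (9) and Cauchy's estimates on $|s|=1/4$.

*Step 3: imitation by delays.* Fix an integer $r\ge54$. Constants may now depend on $r$. Let $\ell\to\infty$ through multiples of $r+1$, and set
$$m=\frac{2N}{r+1},\qquad k=m+2r+4 .$$
Then $k\le\ell$ for large $\ell$.

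Interpolate $t\mapsto e^{ts}$ by a polynomial at the nodes $0,\sigma,\dots,r\sigma$, each with multiplicity $m$. Let $A_q(s)$ be the $q$th derivative of this Hermite interpolant at $t=0$. It is a real linear combination of the functions $s^ie^{a\sigma s}$ with $i<m$ and $a\le r$.

Obtain $P$ from $P_*$ by replacing each monomial $s^{2r+q}$, $q\ge0$, with $s^{2r}A_q(s)$. This $P$ is allowed in Step 1, since
$$s^{2r+i}e^{a\sigma s}=(s^2e^{s\sigma})^a\,s^{2r-2a+i}$$
has degree at most $2r+m-1$ in the two variables.

For $s={\rm j}\omega$ with $\omega>0$,
$$|G_P-G_*|=\frac{|T^NEH|}{|D|^k}|P-P_*|\le\frac{C^N\min\{\omega^2,1\}}{(1+\omega)^{N+2k-6}}|P-P_*|.\tag{11}$$

First let $\omega\le\varepsilon N$, where $er\sigma\varepsilon\le1$. The real and imaginary parts of the interpolation error each have $2N$ zeros in $[0,r\sigma]$, counted with multiplicity. For $q\le N$, Rolle's theorem gives
$$|s^q-A_q(s)|\le\frac{2\omega^{2N}(r\sigma)^{2N-q}}{(2N-q)!}\le2\omega^q(er\sigma\varepsilon)^N .$$
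So (11) is at most $(C\varepsilon)^N\min\{\omega^2,1\}$. Fix $\varepsilon$ with $C\varepsilon\le1/2$.

Now let $\omega\ge\varepsilon N$, and write the interpolant in Newton's form. Express its divided differences as contour integrals over circles of radius $1/\omega$ around the nodes. On each circle $|e^{ts}|\le e$. At most $m$ factors in the denominator have modulus $1/\omega$, and for large $N$ the others have modulus at least $\sigma/2$. The divided differences are therefore at most $C^N\omega^m$.

The $q$th derivatives at zero of the Newton basis polynomials are at most $q!\,C^N$, and $q!\le(\omega/\varepsilon)^q$. Thus $|A_q|\le C^N\omega^{q+m}$, and
$$|P-P_*|\le C^N\omega^{26\ell+k+m}.$$
Since $k-m\ge6$, the bound (11) is at most $C^N(\varepsilon N)^{-\ell}$, which tends to zero.

In both ranges, $|G_P-G_*|=o(1)\min\{\omega^2,1\}$. By (10), $G_P$ is attenuating for large $\ell$. The penetration tends to $2/(r+3)$, and $r$ can be arbitrarily large. ∎

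By Theorem 3, the gains in this construction must grow without bound. The proof also gives no uniform bound on the motion of intermediate vehicles. Theorem 4 shows what the head-to-tail criterion permits, and is not a practical design.

## V. Conclusions

This work quantifies how far relative speed networks can improve on CAV pairs in linearized traffic with identical drivers and a fixed onboard controller. Evenly spaced networks inherit the instability of a ring road with one automated vehicle. For the parameters of [1], this stops them at exactly 20% penetration. Uneven spacing and long links allow penetrations approaching 2.5% with moderate nonnegative gains. Penetration can approach zero, but only with unbounded gains.

The constant in Theorem 3 comes from a compactness argument and is not explicit. The exact optimum for bounded gains remains open.

## Appendix

Here we prove Lemma 1. We write $x=\omega^2$.

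**Individual vehicles.** For $\gamma,\xi>0$, the function $s^2e^{s\sigma}+\gamma s+\xi$ has no zeros in $\mathbb C_+$ if and only if $\gamma<\pi/(2\sigma)$ and $\xi<\Omega^2\cos\Omega\sigma$. Here $\Omega\in(0,\pi/(2\sigma))$ solves $\Omega\sin\Omega\sigma=\gamma$ [16, Ch. 13]. For $D_{\rm h}$, $D$ and $D+1.6s$, these upper limits on the constant term exceed $0.6$, $1.1$ and $0.4$. All three functions therefore have no zeros in $\mathbb C_+$.

**Magnitudes.** On the imaginary axis, with $\gamma=0.9+b$,
$$t:=1-|T|^{-2}=\frac{xq}{0.0049+0.36x},\qquad g_b:=\frac{|D+bs|^2}{|E|^2}-1=\frac{xd_b}{0.0576+0.25x},$$
where
$$q=0.14\cos0.8\omega+1.4\omega\sin0.8\omega-x-0.13,$$
$$d_b=x+\gamma^2-0.25-0.48\cos0.6\omega-2\gamma\omega\sin0.6\omega .$$
The Taylor inequalities for sine and cosine give
$$\begin{aligned}
-0.1171x^2\le q-0.01-0.0752x&\le-0.113x^2 &&(x\le1),\\
q-0.01-0.0752x&\le-0.101x^2&&(x\le4),\\
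0.057x^2\le d_0-0.08-0.0064x&\le0.0648x^2&&(x\le4).
\end{aligned}$$
For all $\omega\ge0$, we also have
$$q\le0.01+1.4\omega-x,\qquad d_0\ge x+0.08-1.8\omega,\qquad d_{1.6}\ge5.52-2x .$$
It follows that $d_0>0$, so $F$ is attenuating. It also follows that $|T|<1$ for $x\ge0.8$, that $|T|\le1/\omega$ for $\omega\ge2$, and that
$$t\le\min\{2.05x,\,0.0615\},\qquad \log|T|^2\le1.033\max\{t,0\}.\tag{12}$$

**Admissibility.** For $x\le0.8$ and $n\le39$, it suffices to show that $\log(1+g_{1.6})>40.3\,t$. For $0<x\le0.06$, the inequality $\log(1+g)\ge2g/(2+g)$ gives
$$\frac{\log(1+g_{1.6})}{x}\ge\frac{10.8}{0.1152+5.9x}>40.3\,\frac{0.01+0.0752x}{0.0049+0.36x}\ge\frac{40.3\,t}{x}.$$
The strict inequality persists at $x=0$.

The lower bound on $g_{1.6}$ is concave in $x$, and the upper bound on $t$ increases on $[0,0.3]$. Endpoint values and (12) therefore give the following bounds.

| $x$ | $[.06,.11]$ | $[.11,.17]$ | $[.17,.23]$ | $[.23,.3]$ | $[.3,.8]$ |
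|---|---|---|---|---|---|
| $40.3\,t\le$ | 1.685 | 2.024 | 2.254 | 2.398 | 2.479 |
| $\log(1+g_{1.6})\ge$ | 1.697 | 2.060 | 2.282 | 2.407 | 2.495 |

For $0.8\le x\le2.7$, we have $|T|<1$ and $g_{1.6}>0$, so $|z|<1$. For $x\ge2.7$, we have $|E|/\omega\le0.53$, $|T|^{-2}\ge2.4$, and
$$\frac{D+1.6s}{s}=2.5-\omega\sin0.6\omega+{\rm j}\Big(\omega\cos0.6\omega-\frac{0.24}{\omega}\Big).$$
For $\omega\le2.3$, the modulus of this expression is at least $0.2$. Then $|z|\le2.65/2.4^2<1$ for $n\ge4$.

For $\omega\ge2.3$, the modulus is at least $0.02$. To see this, use the real part on $[2.3,2.48]$ and $[2.53,3]$, the imaginary part on $[2.48,2.53]$, and the triangle inequality beyond $3$. In this range $|T|^{-2}\ge6.5$, so $|z|\le26.5/6.5^2<1$. Since $z\to0$ at infinity, this proves part 1.

**The ring.** Differentiation gives
$$|D|^2\frac{d\arg D}{d\omega}=\xi\eta-2\xi\omega\sin\sigma\omega+(\eta-\xi\sigma)x\cos\sigma\omega-\eta\sigma\omega^3\sin\sigma\omega+\sigma x^2 .$$
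For both vehicle types this is at least $\xi\eta$, by $\sin y\le y$ and $\cos y\ge1-y^2/2$. Also $|E|^2\,d\arg E/d\omega=\xi\beta$. For $x\le1$, we have $|F|^{-2}<1.5<\eta/\beta$ and $|T|^{-2}<1.09<\eta_{\rm h}/\beta_{\rm h}$. Hence the phase lags of $F$ and $T$ increase on $0\le\omega\le1$.

At $\omega=0.7$, these lags are $1.050$ and $1.149$, to three decimals. The lag of $FT^n$ there is thus below $2\pi$ for $n=4$ and above $2\pi$ for $n\ge5$.

Let $n=4$. On $0.49\le x\le0.8$, we have $t\le0.0539$ and $g_0\ge0.263$, so $|T|^8<1.25<1+g_0$. Thus $|FT^4|<1$ for $\omega\ge0.7$. The curve $FT^4({\rm j}\omega)$, $\omega>0$, therefore never meets $[1,\infty)$. By the argument principle, with a small indentation to the right of zero, the ring is stable.

Let $n\ge5$. We have $0<g_0/t\le4.03$ for $0<x\le0.1$, and $0<g_0/t\le4.6$ for $0.1\le x\le0.3$. For $0.3\le x\le0.49$, we have $t\ge0.0497$ and $g_0\le0.269$. In each case,
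$$|T|^{2n}\ge1+5t+15t^2>1+g_0 .$$
So $FT^n$ crosses $(1,\infty)$ at some $\omega<0.7$. All such crossings have the same direction, since they occur at $\omega<1$. Either (3) has a nonzero imaginary root, or the argument principle gives a root with positive real part. This proves part 2.

**The polynomial $\Theta$.** We have
$$\Theta(s)=\prod_{i=1}^{13}\Big(1+\frac{s^2}{\omega_i^2}\Big),\qquad \omega_i=2\sin\frac{\pi i}{27},\qquad \sum_i\omega_i^{-2}=\frac{27^2-1}{24}>30.3 .$$
We use (12) in three ranges.

- For $\omega\le0.232<\omega_1$, we get $|\Theta T^{27}|\le e^{-30.3x}e^{28.6x}$.
- For $0.232\le\omega\le2$, we have $|\Theta|\le2/(27\omega)<0.32$ and $|T|^{27}<2.4$.
- For $\omega\ge2$, we have $|\Theta|\le\omega^{26}/27$ and $|T|\le1/\omega$.

These prove the first claim of part 3.

If $\operatorname{Re}s=-1/3$ and $s=2{\rm j}\sin\theta$, then $\sinh|\operatorname{Im}\theta|\ge1/6$. Hence $|\sin27\theta|\ge\sinh(27|\operatorname{Im}\theta|)>43$, which gives $|\Theta|\ge1$ for $|s|\le3$. For $|s|\ge3$, every factor of $\Theta$ has modulus above one.

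**The zeros of $H$.** We have $H=s^2D\,(se^{s\sigma}+0.4)$. Let $s=a+{\rm j}\omega$ with $a\ge-1/3$.

The last factor is positive for real $s$ in this range. A nonreal zero would satisfy $|s|<0.49$ and $a=-\omega\cot\sigma\omega<-1$, which is impossible.

For $D$, only $-1/3\le a<0$ remains. On the real axis, $D(a)\ge0.818a^2+0.9a+0.24>0$. A nonreal zero satisfies $0.818|s|^2\le0.9|s|+0.24$, so $|s|\le1.33$. The imaginary part of $D/s=0$ reads
$$\xi/|s|^2=e^{\sigma a}\Big(\cos\sigma\omega+a\frac{\sin\sigma\omega}{\omega}\Big).$$
The right side lies between $0.818(\cos\sigma\omega-0.2)$ and $1$. Using this twice gives $|s|^2\le0.592$ and then $|s|^2\le0.423$. The real part of $D/s=0$ now implies
$$0.9\le2|a|+0.6\,(0.423-a^2)<0.86,$$
a contradiction. This proves part 4. ∎

## References

[1] S. Guo, G. Orosz, and T. G. Molnar, "Connected cruise and traffic control for pairs of connected automated vehicles," arXiv:2212.01756, 2022.

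[2] S. Cui, B. Seibold, R. Stern, and D. B. Work, "Stabilizing traffic flow via a single autonomous vehicle: Possibilities and limitations," *IEEE Intelligent Vehicles Symposium*, 2017.

[3] C. Wu, A. M. Bayen, and A. Mehta, "Stabilizing traffic with autonomous vehicles," *IEEE Int. Conf. Robotics and Automation*, 2018.

[4] M. Bahavarnia and A. F. Taha, "How many autonomous vehicles are required to stabilize traffic flow?" arXiv:2408.11212, 2024.

[5] M. Bahavarnia and A. F. Taha, "Stabilizing traffic flow via autonomous vehicles: A less conservative approach," arXiv:2609.08218, 2026.

[6] L. Zhang and G. Orosz, "Motif-based design for connected vehicle systems in presence of heterogeneous connectivity structures and time delays," *IEEE Trans. Intell. Transp. Syst.*, vol. 17, 2016.

[7] T. G. Molnar, M. Hopka, D. Upadhyay, M. Van Nieuwstadt, and G. Orosz, "Virtual rings on highways: Traffic control by connected automated vehicles," arXiv:2204.11177, 2022.

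[8] J. Wang et al., "Leading cruise control in mixed traffic flow: System modeling, controllability, and string stability," arXiv:2012.04313, 2020.

[9] C. Zhao, T. G. Molnar, and H. Yu, "Leveraging cooperative connected automated vehicles for mixed traffic safety," arXiv:2406.11508, 2024.

[10] L. M. Pecora and T. L. Carroll, "Master stability functions for synchronized coupled systems," *Phys. Rev. Lett.*, vol. 80, 1998.

[11] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[12] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[13] A. Ali, G. Garcia, and P. Martinet, "The flatbed platoon towing model for safe and dense platooning on highways," *IEEE Intell. Transp. Syst. Mag.*, vol. 7, 2015.

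[14] B. Plestenjak, "Minimal determinantal representations of bivariate polynomials," *Linear Algebra Appl.*, vol. 532, 2017.

[15] B. Ya. Levin, *Distribution of Zeros of Entire Functions*. American Mathematical Society, 1964.

[16] R. Bellman and K. L. Cooke, *Differential-Difference Equations*. Academic Press, 1963.
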